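# Gaussian concentration in spatio-temporal averaging for hybrid systems, with exact exponents for conductance-based neuron models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Gaussian concentration inequality for the averaging error of Hilbert-valued hybrid systems, under Lipschitz and exponential relaxation assumptions. We apply it to a cable with about $N$ ion channels switching at rate $1/\varepsilon$, started from a potential in $H^1_0$. The square of the uniform error exceeds $\delta\ge C\varepsilon^2$ with probability at most $2\exp(-cN\delta/\varepsilon)$, with no relation between $\varepsilon$ and $N$. Genadot's earlier bound had exponent $\delta^2/(\varepsilon N^3)$ and needed $\varepsilon N^3$ small. We also identify the exact exponent in the joint limit, through a large deviation principle (for irreducible kinetics) and a moderate deviation principle (for $C^1$ rates).

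## 1 Introduction

This article is concerned with hybrid processes $(X^{\varepsilon,N},Y^{\varepsilon,N})$ that depend on a time-scale parameter $\varepsilon$ and a population size $N$. The first component solves an evolution equation in a Hilbert space. The second enters the coefficients of this equation and jumps at rates of order $1/\varepsilon$, which in turn depend on the first. Replacing the jump component by its equilibrium gives a deterministic averaged model $\overline X^N$. We ask how unlikely a given distance between $X^{\varepsilon,N}$ and $\overline X^N$ is.

Such piecewise deterministic Markov processes were constructed in [5]. The main example is a nerve fiber, where $X^{\varepsilon,N}$ is the membrane potential and $Y^{\varepsilon,N}$ lists the states of the ion channels.

The two parameters have mostly been studied separately. For fixed $\varepsilon$, laws of large numbers and central limit theorems are proved in [1, 18, 19], an almost sure rate for a compartmental model in [8], and exponential bounds for models without space in [14]. For fixed $N$, averaging and its fluctuations are treated in [10, 11], and moderate deviations for evolution equations in a fixed fast environment in [17]. Large deviations for finite-dimensional systems with fast switching are governed by a Perron eigenvalue [4, 7, 13], and a formal extension to reaction-diffusion equations appears in [3]. A large deviation principle with two diverging parameters is proved in [2] for a different system, the weakly asymmetric exclusion process.

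The closest work is that of Genadot [9], who gave an exponential inequality involving both parameters. For neuron models started from the same potential, it reads

$$
\mathbb P\Big(\sup_{t\le T}\|X^{\varepsilon,N}_t-\overline X^N_t\|_{L^2}^2\ge\delta\Big)\le 1_{\varepsilon N^3\ge c\delta}+C\exp\Big(-c\frac{\delta^2}{\varepsilon N^3}\Psi\Big(\frac{C\delta}{N^2}\Big)\Big),\tag{1}
$$

where $0<\Psi\le1$. It gives joint convergence when $\varepsilon N^3\to0$.

Our abstract result, Theorem 1, has an exponent linear in $\delta$, and its constants can improve as the population grows. Its hypotheses include a quantitative relaxation condition on the jump component, so they are not formally implied by the abstract hypotheses of [9]. They hold for the neuron models of [9] when the initial potential is bounded in $H^1_0$. For these models we replace the right side of (1) by

$$
1_{\varepsilon^2\ge c\delta}+2\exp\Big(-c\frac{N\delta}{\varepsilon}\Big),
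$$

and the $L^2$ norm may be replaced by the uniform norm (Theorem 2). The exponent gains a factor $N^4/\delta$, and the condition on relative speeds disappears. Under mild further assumptions on the rates, Theorems 3 and 4 give the exact exponent for fixed and for vanishing $\delta$. In particular, the order $N\delta/\varepsilon$ cannot be improved.

The main idea is that, up to a bias of order $\varepsilon$, the noise produced by the jumps is sub-Gaussian against *every* square-integrable test function, with the variance of a white noise of intensity $\varepsilon$. Talagrand's comparison theorem then reduces the problem to a linear equation with Gaussian noise. To isolate this noise we combine Khasminskii's freezing of the slow variable [12] with a martingale representation through the fast semigroup, in the spirit of [15].

Section 2 presents the abstract model and Theorem 1. Section 3 deals with neuron models. The proofs are in Section 4.

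## 2 The model and the main result

Let $H$ be a real separable Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $A$ be a self-adjoint, non-positive operator on $H$. We fix $T<\infty$ and set

$$(\mathcal Sw)_t=\int_0^te^{(t-s)A}w_s\,ds .$$

For each $N$ we are given a finite set $E_N$, a Borel map $F^N:H\times E_N\to H$, and intensity matrices $Q^N(x)$ on $E_N$. These are Borel and bounded in $x$, with a bound that may depend on $N$. Each $Q^N(x)$ has a unique invariant probability $\mu_N(x)$.

For $\varepsilon\in(0,1)$, let $(X,Y)=(X^{\varepsilon,N},Y^{\varepsilon,N})$ be an adapted process, with $Y$ càdlàg, such that:

- $X$ is a mild solution of $\partial_tX=AX+F^N(X,Y)$;
- the number $\Pi^y_t$ of jumps of $Y$ into the state $y$ has intensity $\lambda^y_t=\varepsilon^{-1}Q^N_{Y_{t-}y}(X_t)1_{y\ne Y_{t-}}$.

See [5] for the construction. The averaged model is a mild solution of

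$$
\partial_t\overline X^N=A\overline X^N+\overline F^N(\overline X^N),\qquad \overline F^N(x)=\int F^N(x,y)\,\mu_N(x)(dy).
$$

We write $D=X^{\varepsilon,N}-\overline X^N$ for the error.

**Assumption 1.** Almost surely, $X$ and $\overline X^N$ stay in a set $\mathcal K_N\subset H$ on $[0,T]$. There are constants $\kappa\ge0$, $M_N$ and $\ell_N\ge1$ such that $\|(-A)^{1/2}X_0\|\le M_N$ almost surely and, for $x,x'\in\mathcal K_N$ and $y\in E_N$,

$$
\|F^N(x,y)\|\le M_N,\qquad \|\overline F^N(x)-\overline F^N(x')\|\le\ell_N\|x-x'\|,
$$

$$
(\overline F^N(x)-\overline F^N(x'),x-x')\le\kappa\|x-x'\|^2 .
$$

To keep track of the population, we write

$$
F^N(x,y)-\overline F^N(x)=B_N\,g(x,y),\qquad g=(g_1,\dots,g_n).\tag{2}
$$

Here each $g_i$ takes values in a separable Hilbert space $U$, the operator $B_N:U^n\to H$ is bounded, and $n$ and $g$ depend on $N$. The Hilbert norms of $U$ and $U^n$ are denoted by $|\cdot|$. A representation (2) always exists, with $n=1$, $U=H$ and $B_N$ a multiple of the identity. In Section 3, $g_i$ is the centered current through channel $i$. Set

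$$
G(r,x,y)=\big(e^{rQ^N(x)}g(x,\cdot)\big)(y),\qquad \nabla_{yy'}G(r,x)=G(r,x,y')-G(r,x,y).
$$

**Assumption 2.** There are constants $K,\gamma>0$ and $L_N$ such that, for all $r\ge0$, $x,x'\in\mathcal K_N$, $y\in E_N$ and $i\le n$:

a) $|G_i(r,x,y)|\le Ke^{-\gamma r}$;

b) $\sum_{y'\ne y}Q^N_{yy'}(x')\,|\nabla_{yy'}G_i(r,x)|\le Ke^{-\gamma r}$;

c) $\sum_{j\le n}|\nabla_{yy'}G_j(r,x)|\le Ke^{-\gamma r}$ whenever $Q^N_{yy'}(x')>0$;

d) $|G(r,x',y)-G(r,x,y)|+\big|\big((Q^N(x')-Q^N(x))G(r,x,\cdot)\big)(y)\big|\le L_Ne^{-\gamma r}\|x-x'\|$.

Condition b) says that each individual is perturbed at a bounded rate. Condition c) says that one jump has a bounded total effect. No independence between individuals and no differentiability is required.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Put $\beta_N=\ell_N\|B_N\|(\sqrt n+L_NM_N)$, and make either of the choices*

$$
\text{(i)}\quad \rho_N=\ell_N^2\|B_N\|^2,\qquad \theta_N=\ell_N^2\int_0^T\|e^{sA}B_N\|_{\rm HS}^2\,ds;
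$$

$$
\text{(ii)}\quad \rho_N=n\,\ell_N^2\|B_N\|^2,\qquad \theta_N=0 .
$$

*There is $c>0$, depending only on $T,\kappa,K,\gamma$, such that for all $\varepsilon$, $N$ and $\delta>0$,*

$$
\mathbb P\Big(\sup_{t\le T}\|D_t\|^2\ge\delta\Big)\le\mathbb P(\|D_0\|^2\ge c\delta)+1_{\varepsilon^2\beta_N^2+\varepsilon\theta_N\ge c\delta}+2\exp\Big(-\frac{c\,\delta}{\varepsilon\rho_N}\Big).
$$

*If the condition on $X_0$ is replaced by $\|X_0\|\le M_N$, the same holds with $\beta_N\log(e/\varepsilon)$ in place of $\beta_N$.*

Choice (ii) asks nothing more of $A$. Choice (i) gains a factor $n$ in the exponent, and is useful when the semigroup makes the Hilbert–Schmidt term $\theta_N$ small. The following consequence is immediate.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $\kappa,K,\gamma$ independent of $(\varepsilon,N)$. Suppose that $\overline X^N\to\overline X$ in $C([0,T];H)$, that $D_0\to0$ in probability, and that $\varepsilon(\beta_N+\theta_N+\rho_N)\to0$. Then $X^{\varepsilon,N}\to\overline X$ in probability in $C([0,T];H)$.*

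## 3 Application to electro-physiology

### 3.1 Conductance-based neuron models

We use the model of [9]. Let $H=L^2(0,1)$ and let $A=\Delta$ with zero Dirichlet conditions. For $N\ge2$ there are $n=N-1$ channels, located at $z_i=i/N$. Each has a state in a finite set $E$, so that $E_N=E^n$. Channel $i$ sees the potential $(x,\phi_i)$, where

$$\phi_i(z)=N\psi(N(z-z_i)).$$

The function $\psi\ge0$ is bounded and supported in $[-1,1]$, with mass $m=\int\psi>0$.

In state $e$ and at potential $\zeta$, a channel carries the current $f(\zeta,e)=c_e(v_e-\zeta)$, where $c_e\ge0$ and $v_e\in\mathbb R$. The reaction term is

$$
F^N(x,y)=\frac1N\sum_{i=1}^nf\big((x,\phi_i),y(i)\big)\,\phi_i .
$$

Channels jump one at a time. Channel $i$ goes from $e$ to $e'\neq e$ at rate $\varepsilon^{-1}a_{ee'}((X_t,\phi_i))$. Let $q(\zeta)$ be the intensity matrix with off-diagonal entries $a_{ee'}(\zeta)$.

**Assumption 3.** Each $a_{ee'}$ is bounded and Lipschitz, and is either positive or identically zero. Each $q(\zeta)$ has a unique invariant probability $\nu(\zeta)$. The initial potentials $\overline X^N_0=x_0$ and $X_0$ have $H^1_0$ norm at most $M$ almost surely, where $x_0$ and $M$ are deterministic and do not depend on $(\varepsilon,N)$.

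The initial configuration $Y_0$ is arbitrary. Let $\overline f(\zeta)=\sum_e\nu(\zeta)(e)f(\zeta,e)$. Then $\overline F^N$ is obtained from $F^N$ by replacing $f$ with $\overline f$, and the limit equation is

$$
\partial_t\overline X=\Delta\overline X+m\overline f(m\overline X),\qquad\overline X_0=x_0 .
$$

The limit equation displayed in [9] corresponds to the normalization $m=1$.

### 3.2 Spatio-temporal averaging and its exact exponent

Let $\mathcal O=[0,T]\times[0,1]$, and let $\mathcal C=C(\mathcal O)$ with the uniform norm. We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$.

**Theorem 2.** *Under Assumption 3 there is $c>0$, depending only on $T$, $M$ and the coefficients, such that for $p\in\{2,\infty\}$ and all $\varepsilon\in(0,1)$, $N\ge2$, $\delta>0$,*

$$
\mathbb P\Big(\sup_{t\le T}\|D_t\|_p^2\ge\delta\Big)\le\mathbb P(\|D_0\|_p^2\ge c\delta)+1_{\varepsilon^2\ge c\delta}+2\exp\Big(-c\frac{N\delta}{\varepsilon}\Big).\tag{3}
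$$

*Moreover $\overline X^N\to\overline X$ in $\mathcal C$. Hence, if $\|D_0\|_\infty\to0$ in probability, then $X^{\varepsilon,N}\to\overline X$ in probability in $\mathcal C$ along every sequence $(\varepsilon,N)\to(0,\infty)$.*

For $X_0=x_0$, integrating (3) gives $\mathbb E\|D\|_{\mathcal C}\le C(\varepsilon+\sqrt{\varepsilon/N})$.

**Remark.** The threshold $\varepsilon^2$ in (3) cannot be replaced by $o(\varepsilon^2)$. Take $E=\{0,1\}$, unit rates, $c_e=1$, $v_e=e$ and $X_0=x_0$, and start all channels in state $1$. Then $d=\mathbb ED$ solves

$$\partial_td=\Delta d-\frac1N\sum_i(d,\phi_i)\phi_i+\frac{e^{-2t/\varepsilon}}{2N}\sum_i\phi_i,\qquad d_0=0 .$$

Thus $\|d_t\|\le C\varepsilon$. Testing the equation against $\sin\pi z$ on $[0,\varepsilon]$ gives $(d_\varepsilon,\sin\pi\cdot)\ge c\varepsilon-C\varepsilon^2$, uniformly in $N$.

We now turn to the exponent. Let $\mathcal H(\zeta,\alpha)$ be the Perron eigenvalue of $q(\zeta)+\alpha\,{\rm diag}(f(\zeta,\cdot))$, and let $\mathcal L(\zeta,j)=\sup_{\alpha\in\mathbb R}\{\alpha j-\mathcal H(\zeta,\alpha)\}$. If $x=e^{\cdot\Delta}x_0+\mathcal Sw$ with $w\in L^2(\mathcal O)$, then $w=\partial_tx-\Delta x$, and we set

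$$
\mathcal I(x)=\int_{\mathcal O}\mathcal L\Big(mx,\frac{\partial_tx-\Delta x}{m}\Big)\,dz\,dt .
$$

For all other $x\in\mathcal C$ we set $\mathcal I(x)=\infty$.

**Theorem 3.** *Suppose that Assumption 3 holds, that $X_0=x_0$, and that the matrices $q(\zeta)$ are irreducible. Along every sequence $(\varepsilon,N)\to(0,\infty)$, the processes $X^{\varepsilon,N}$ satisfy the large deviation principle in $\mathcal C$ with speed $N/\varepsilon$ and good rate function $\mathcal I$.*

For smaller deviations, let $\chi(\zeta,\cdot)$ be the $\nu(\zeta)$-centered solution of $q(\zeta)\chi=\overline f(\zeta)-f(\zeta,\cdot)$. Put

$$
\Gamma(\zeta,e)=\sum_{e'\ne e}a_{ee'}(\zeta)\big(\chi(\zeta,e')-\chi(\zeta,e)\big)^2,\qquad\sigma^2(\zeta)=\sum_e\nu(\zeta)(e)\,\Gamma(\zeta,e).
$$

If the rates are $C^1$, so are $\nu$ and $\overline f$. For $w\in L^2(\mathcal O)$ we then let $\mathcal Dw\in\mathcal C$ be the solution $d$ of

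$$
\partial_td=\Delta d+m^2\overline f'(m\overline X)\,d+m\sigma(m\overline X)\,w,\qquad d_0=0 .
$$

Finally, let $\Sigma_p=\sup\{\|(\mathcal Dw)_t\|_p:\ t\le T,\ \|w\|_{L^2(\mathcal O)}\le1\}$.

**Theorem 4.** *Suppose that Assumption 3 holds, that $X_0=x_0$, and that the rates are $C^1$. Consider any sequence of triples $(\varepsilon,N,\delta)$ with*

$$N\to\infty,\qquad\delta\to0,\qquad\frac{\delta}{\varepsilon^2+\varepsilon/N}\to\infty .$$

*Then $D/\sqrt\delta$ satisfies the large deviation principle in $\mathcal C$ with speed $N\delta/\varepsilon$ and good rate function $\mathcal J(d)=\inf\{\frac12\|w\|^2_{L^2(\mathcal O)}:\mathcal Dw=d\}$. In particular, for $p\in\{2,\infty\}$,*

$$
\frac{\varepsilon}{N\delta}\log\mathbb P\Big(\sup_{t\le T}\|D_t\|_p^2\ge\delta\Big)\longrightarrow-\frac1{2\Sigma_p^2}.\tag{4}
$$

The limit in (4) is finite unless $\sigma(m\overline X)\equiv0$. Suppose for instance that $q$ is irreducible and that $c_ev_e$ is not constant in $e$. Then $\chi(0,\cdot)$ is not constant, so $\sigma(0)>0$. Since $\overline X$ is continuous and vanishes at the ends of the cable, $\Sigma_p>0$. For all such models, the exponent in (3) is optimal up to the value of $c$.

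## 4 Proofs

The constants $C$ and $c$ may change from line to line, but never depend on $(\varepsilon,N,\delta)$.

### 4.1 Proof of Theorem 1

We write $Q=Q^N$ and $B=B_N$. The proof has six steps:

1. Bound $D$ by $V=\mathcal SB\,g(X,Y)$.
2. Split $g(X,Y)$ into an initial layer, a bias and a noise.
3. Bound the initial layer and the bias almost surely.
4. Show that the noise is sub-Gaussian.
5. Bound the contribution of the noise to $V$.
6. Combine the estimates.

Steps 2 to 4 use only the bounds in Assumptions 1 and 2, and not the identity (2). We will reuse them for another function $g$ in Section 4.4.

**Step 1: Gronwall's lemma.** The process $D-V$ is the mild solution with initial value $D_0$ and forcing $\overline F^N(X)-\overline F^N(\overline X^N)$. Since $A\le0$,

$$
\begin{aligned}
\|D_t-V_t\|^2&\le\|D_0\|^2+2\int_0^t\big(\overline F^N(X_s)-\overline F^N(\overline X^N_s),D_s-V_s\big)ds\\
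&\le\|D_0\|^2+\int_0^t\big((2\kappa+1)\|D_s\|^2+\ell_N^2\|V_s\|^2\big)ds .
\end{aligned}
$$

Gronwall's lemma gives

$$
\sup_{t\le T}\|D_t\|\le C\Big(\|D_0\|+\ell_N\sup_{t\le T}\|V_t\|\Big).\tag{5}
$$

**Step 2: Decomposition.** For the integers $k\ge0$ with $t_k=k\varepsilon<T$, set

$$
W_k(t)=e^{-\gamma(t-t_k)/\varepsilon}1_{t>t_k},\qquad\omega_k=\sup_{t_k\le s\le t_{k+1}\wedge T}\|X_s-X_{t_k}\| .
$$

We have

$$
\sum_kW_k(t)\le C,\qquad\int_0^TW_k(t)\,dt\le C\varepsilon.\tag{6}
$$

Let $d\widetilde\Pi^y_s=d\Pi^y_s-\lambda^y_sds$. For $t>t_k$ and $\tau=t\wedge t_{k+1}$, define

$$
\eta^k_t=\sum_y\int_{(t_k,\tau]}\nabla_{Y_{s-}y}G\Big(\frac{t-s}\varepsilon,X_{t_k}\Big)\,d\widetilde\Pi^y_s .
$$

Put $\eta^k_t=0$ for $t\le t_k$, and $\eta=\sum_k\eta^k$. As elements of $\mathbb H=L^2(0,T;U^n)$, the $\eta^k$ are martingale differences.

**Proposition 1.** *We have $g(X_t,Y_t)=\iota_t+b_t+\eta_t$, where $\iota_t=G(t/\varepsilon,X_0,Y_0)$ and, for all $t$, $k$ and $i$,*

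$$
|b_t|\le CL_N\sum_kW_k(t)\,\omega_k,\qquad|\eta^k_{t,i}|\le CW_k(t),\qquad|\eta_{t,i}|\le C .
$$

*Proof.* Fix $t>t_k$ and let $\varphi(s,y)=G((t-s)/\varepsilon,X_{t_k},y)$. Then $\partial_s\varphi=-\varepsilon^{-1}Q(X_{t_k})\varphi$, so that, path by path,

$$
\varphi(\tau,Y_\tau)-\varphi(t_k,Y_{t_k})=\eta^k_t+\frac1\varepsilon\int_{t_k}^\tau\big((Q(X_s)-Q(X_{t_k}))\varphi(s,\cdot)\big)(Y_s)\,ds.\tag{7}
$$

The interval $[t_k,\tau]$ has length at most $\varepsilon$, and on it $e^{-\gamma(t-s)/\varepsilon}\le e^\gamma W_k(t)$. We bound the $i$-th coordinate of the left side of (7) by Assumption 2 a), and that of the integral by b). This gives $|\eta^k_{t,i}|\le4Ke^\gamma W_k(t)$. Then (6) gives $|\eta_{t,i}|\le C$.

By d), the last term of (7) has norm at most $CL_NW_k(t)\omega_k$. The same is true of $G((t-\tau)/\varepsilon,X_\tau,Y_\tau)-\varphi(\tau,Y_\tau)$. Hence

$$
G\Big(\frac{t-\tau}\varepsilon,X_\tau,Y_\tau\Big)-G\Big(\frac{t-t_k}\varepsilon,X_{t_k},Y_{t_k}\Big)=\eta^k_t+b^k_t,\qquad|b^k_t|\le CL_NW_k(t)\omega_k .
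$$

Summed over all $k$ with $t_k<t$, the left sides telescope to $g(X_t,Y_t)-\iota_t$. ∎

**Step 3: Almost sure bounds.** The energy estimate for a self-adjoint $A\le0$ reads

$$
\int_0^T\|\partial_tX_t\|^2dt\le\|(-A)^{1/2}X_0\|^2+\int_0^T\|F^N(X_t,Y_t)\|^2dt\le CM_N^2 .
$$

By Cauchy–Schwarz, $\sum_k\omega_k^2\le C\varepsilon M_N^2$. Proposition 1 and (6) give $|b_t|^2\le CL_N^2\sum_kW_k(t)\omega_k^2$. Together with Assumption 2 a), this yields

$$
\|b\|_{\mathbb H}\le C\varepsilon L_NM_N,\qquad\int_0^T\max_i|\iota_{t,i}|\,dt\le C\varepsilon.\tag{8}
$$

Consequently

$$
\ell_N\sup_{t\le T}\|(\mathcal SB(\iota+b))_t\|\le C\varepsilon\beta_N.\tag{9}
$$

Suppose now that we only know $\|X_0\|\le M_N$. We apply the energy estimate to $X_t-e^{tA}X_0$. For $e^{tA}X_0$ we use the spectral bound

$$
\|e^{(s+h)A}-e^{sA}\|\le\min(1,h/s).\tag{10}
$$

This gives $\sum_k\omega_k\le CM_N\log(e/\varepsilon)$. Since $\int_0^T|b_t|dt\le C\varepsilon L_N\sum_k\omega_k$, the bound (9) holds with an extra factor $\log(e/\varepsilon)$.

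**Step 4: The noise is sub-Gaussian.** Let $\widehat X_s=X_{t_k}$ for $s\in(t_k,t_{k+1}]$. For a bounded deterministic $h\in\mathbb H$, Fubini's theorem gives

$$
(h,\eta)_{\mathbb H}=\sum_y\int_0^TJ^y_s\,d\widetilde\Pi^y_s,\qquad J^y_s=\int_s^T\Big(h_t,\nabla_{Y_{s-}y}G\Big(\frac{t-s}\varepsilon,\widehat X_s\Big)\Big)dt.\tag{11}
$$

The integrands are predictable and bounded, and so are the intensities. The exponential martingale of a counting process therefore gives

$$
\mathbb E\,e^{(h,\eta)_{\mathbb H}-\mathcal A}=1,\qquad\mathcal A=\sum_y\int_0^T\big(e^{J^y_s}-1-J^y_s\big)\lambda^y_s\,ds\ge0.\tag{12}
$$

**Proposition 2.** *For every deterministic $h\in\mathbb H$, we have $\mathbb E\exp(h,\eta)_{\mathbb H}\le\exp(C\varepsilon\|h\|_{\mathbb H}^2)$.*

*Proof.* Assume first that $|h_{t,i}|\le1/\varepsilon$ for all $t$ and $i$. Write $\nabla G$ for the increment in (11). When $\lambda^y_s>0$, Assumption 2 c) gives $|J^y_s|\le K/\gamma$. With Cauchy–Schwarz it also gives

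$$
|J^y_s|^2\le\frac{K\varepsilon}\gamma\int_s^T\sum_i|h_{t,i}|^2\,|\nabla G_i|\,dt .
$$

Multiply by $\lambda^y_s$, sum over $y$ and use b):

$$
\sum_y\int_0^T|J^y_s|^2\lambda^y_s\,ds\le\frac{K^2}\gamma\int_0^T\!\!\int_s^Te^{-\gamma(t-s)/\varepsilon}|h_t|^2\,dt\,ds\le\frac{K^2}{\gamma^2}\,\varepsilon\|h\|_{\mathbb H}^2 .
$$

Hence $\mathcal A\le C\varepsilon\|h\|^2_{\mathbb H}$, and (12) proves the claim in this case.

In general, write $h=h'+h''$ with $h''_{t,i}=h_{t,i}1_{|h_{t,i}|>1/\varepsilon}$. The first case applies to $h'$. The coordinates of $\eta$ are bounded by Proposition 1, so

$$
|(h'',\eta)_{\mathbb H}|\le C\sum_i\int_0^T|h''_{t,i}|\,dt\le C\varepsilon\|h\|^2_{\mathbb H}.\qquad∎
$$

**Step 5: A bound for the noise term.** We claim that, for both choices of $(\rho_N,\theta_N)$ and all $u>0$,

$$
\mathbb P\Big(\ell_N\sup_{t\le T}\|(\mathcal SB\eta)_t\|>C\sqrt\varepsilon\,\big(\sqrt{\theta_N}+u\sqrt{\rho_N}\big)\Big)\le2e^{-u^2}.\tag{13}
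$$

This is trivial for $u^2\le\log2$, so it suffices to prove it with $1+u$ in place of $u$ on the left.

Define $\mathcal R_t:\mathbb H\to H$ by $\mathcal R_th=(\mathcal SBh)_t$. For $t,t'\le T$, let $\varkappa(s)=\|e^{(t-s)A}1_{s<t}-e^{(t'-s)A}1_{s<t'}\|$. By (10),

$$
\int_0^T\varkappa(s)^2ds\le3|t-t'|,\qquad\text{and so}\qquad\|\mathcal R_t-\mathcal R_{t'}\|\le\|B\|\sqrt{3|t-t'|}.\tag{14}
$$

*Choice (i).* We use Talagrand's comparison theorem, in the form obtained by combining [21, Theorems 8.5.5 and 8.6.1]. Let $\mathbb W$ be an isonormal Gaussian process on $\mathbb H$. If $\eta$ satisfies the conclusion of Proposition 2, then for every countable symmetric set $\mathcal T\subset\mathbb H$,

$$
\mathbb P\Big(\sup_{h\in\mathcal T}(h,\eta)_{\mathbb H}>C\sqrt\varepsilon\,\Big(\mathbb E\sup_{h\in\mathcal T}\mathbb W(h)+u\sup_{h\in\mathcal T}\|h\|_{\mathbb H}\Big)\Big)\le2e^{-u^2}.\tag{15}
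$$

Take $\mathcal T=\{\mathcal R_t^*v\}$, with $t/T$ dyadic and $v$ in a countable, dense, symmetric subset of the unit ball of $H$. Its elements have norm at most $\sqrt T\|B\|$.

We may assume that $\vartheta=\theta_N/\ell_N^2$ is finite. Since $\|\mathcal R_t\|_{\rm HS}^2\le\vartheta$, the vector $Z_t=\mathcal R_t\mathbb W$ is a Gaussian element of $H$ with $\mathbb E\|Z_t\|^2\le\vartheta$. The variable $S_t=\|Z_t\|^2-\mathbb E\|Z_t\|^2$ lies in the second Wiener chaos, where the $L^4$ and $L^2$ norms are equivalent. By (14),

$$
\|S_t-S_{t'}\|_{L^4}\le C\|\mathcal R_t^*\mathcal R_t-\mathcal R_{t'}^*\mathcal R_{t'}\|_{\rm HS}\le C\sqrt\vartheta\,\|B\|\,|t-t'|^{1/2}.
$$

As $S_0=0$, Kolmogorov's criterion gives $\mathbb E\sup_t\|Z_t\|^2\le\vartheta+C\sqrt\vartheta\|B\|$. Thus $\mathbb E\sup_{\mathcal T}\mathbb W\le C(\sqrt\vartheta+\|B\|)$, and (15) gives (13).

*Choice (ii).* By Proposition 1, the martingale differences $(\mathcal R_t-\mathcal R_{t'})\eta^k$ have norm at most

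$$d_k=C\sqrt n\,\|B\|\int_0^T\varkappa(s)W_k(s)\,ds.$$

Cauchy–Schwarz, (6) and (14) give $\sum_kd_k^2\le C\varepsilon n\|B\|^2|t-t'|$. By Pinelis' inequality [16, Theorem 3.5], a sum of Hilbert-valued martingale differences bounded by $d_k$ has norm at least $r$ with probability at most $2\exp(-r^2/(2\sum_kd_k^2))$.

Apply this to the $2^j$ dyadic subintervals of $[0,T]$ of each level $j\ge0$. Outside an event of probability at most $\sum_j2^{j+1}e^{-u^2-2j-2}\le2e^{-u^2}$, every increment of $t\mapsto\mathcal R_t\eta$ at every level $j$ has norm at most

$$C\sqrt{\varepsilon n}\,\|B\|\,2^{-j/2}\sqrt{u^2+2j+2}.$$

Summing over $j$ and using continuity in $t$ gives (13).

**Step 6: Conclusion.** By (5), (9) and (13), with probability at least $1-2e^{-u^2}$,

$$
\sup_{t\le T}\|D_t\|^2\le C_0\big(\|D_0\|^2+\varepsilon^2\beta_N^2+\varepsilon\theta_N+\varepsilon\rho_Nu^2\big).
$$

Take $c=1/(3C_0)$ and $u^2=c\delta/(\varepsilon\rho_N)$. The last assertion of the theorem follows in the same way from the end of Step 3. ∎

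### 4.2 Proof of Theorem 2

Take $U=\mathbb R$ and $B_Nw=N^{-1}\sum_iw_i\phi_i$. We have $\int\phi_i=m$ and $\sum_i\phi_i\le CN$. Cauchy–Schwarz and duality give

$$
\|B_N\|^2\le\frac CN,\qquad\sum_i(x,\phi_i)^2\le CN\|x\|^2,\qquad\|B_Nw\|_\infty\le C\max_i|w_i|.\tag{16}
$$

Moreover $|(x,\phi_i)|\le m\|x\|_\infty$. Hence $F^N(x,y)$, $\overline F^N(x)$ and $m\overline f(mx)$ are bounded in $L^\infty$ by $C(1+\|x\|_\infty)$. The heat semigroup is a contraction of $L^\infty$. By Gronwall's lemma, $X$, $\overline X^N$ and $\overline X$ stay in $\mathcal K=\{\|x\|_\infty\le R\}$ for some $R$ independent of $(\varepsilon,N)$. All local potentials then lie in $\mathcal Z=[-mR,mR]$.

**Proposition 3.** *Let $\varphi:\mathcal Z\times E\to\mathbb R$ be Lipschitz in $\zeta$. Put $\overline\varphi(\zeta)=\sum_e\nu(\zeta)(e)\varphi(\zeta,e)$ and*

$$\mathsf G(r,\zeta,\cdot)=e^{rq(\zeta)}\varphi(\zeta,\cdot)-\overline\varphi(\zeta).$$

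*Then $\overline\varphi$ is Lipschitz. For some $\gamma>0$, the supremum and the Lipschitz constant of $\mathsf G(r,\cdot,e)$ on $\mathcal Z$ are at most $Ce^{-\gamma r}$ in absolute value. The functions*

$$g_i(x,y)=\varphi((x,\phi_i),y(i))-\overline\varphi((x,\phi_i))$$

*satisfy Assumption 2 on $\mathcal K$, with $K\le C$ and $L_N\le C\sqrt N$.*

*Proof.* The invariant probability is unique, so some state can be reached from all others, and $e^{q(\zeta)}$ has a positive column. Its Dobrushin coefficient is therefore less than $1$, uniformly on $\mathcal Z$ by compactness. So there is $\gamma>0$ with

$${\rm osc}(e^{rq(\zeta)}v)\le Ce^{-2\gamma r}\,{\rm osc}(v),\qquad v\in\mathbb R^E .$$

Write $q,\varphi$ for the values at $\zeta$, and $q',\varphi'$ for the values at $\zeta'$. Intensity matrices vanish on constants, so $\max|qv|\le C\,{\rm osc}(v)$ and $\max|(q-q')v|\le C|\zeta-\zeta'|\,{\rm osc}(v)$. Duhamel's formula

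$$
e^{rq}\varphi-e^{rq'}\varphi'=e^{rq}(\varphi-\varphi')+\int_0^re^{(r-s)q}(q-q')e^{sq'}\varphi'\,ds
$$

shows that the left side has oscillation at most $C(1+r)e^{-2\gamma r}|\zeta-\zeta'|$. Both bounds on $\mathsf G$ now follow from

$$\mathsf G(r,\zeta,\cdot)=-\int_r^\infty q\,e^{sq}\varphi\,ds.$$

In particular $\overline\varphi=\varphi-\mathsf G(0,\cdot,\cdot)$ is Lipschitz.

For frozen $x$ the channels are independent, so $G_i(r,x,y)=\mathsf G(r,(x,\phi_i),y(i))$. This gives a). Only the jumps of channel $i$ change $G_i$, and their total rate in $Q^N$ is bounded. This gives b) and c). The $i$-th coordinates of the two vectors in d) are at most $Ce^{-\gamma r}|(x-x',\phi_i)|$, so d) follows from (16). ∎

**The case $p=2$.** Apply Proposition 3 with $\varphi=f$. By (16), $\overline F^N$ is Lipschitz on $\mathcal K$ in both $L^2$ and $L^\infty$, uniformly in $N$. So Assumption 1 holds with $\kappa,M_N,\ell_N\le C$. With choice (i),

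$$
\beta_N\le C,\qquad\rho_N\le\frac CN,\qquad\theta_N\le\frac CN\sum_{j\ge1}\frac1{2\pi^2j^2}\le\frac CN .
$$

Theorem 1 gives (3) with an additional term $1_{\varepsilon/N\ge c\delta}$. We remove this term by decreasing the constant in the exponential, so that the last term of (3) is at least $1$ on that range.

**The case $p=\infty$.** For $\xi=(t,z)\in\mathcal O$, write $(\mathcal Sw)(\xi)=\langle\mathsf p_\xi,w\rangle$. Here $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathcal O)$, and $\mathsf p_\xi$ is given by the Dirichlet heat kernel. The sine expansion gives

$$
\|\mathsf p_\xi-\mathsf p_{\xi'}\|^2_{L^2(\mathcal O)}\le C\sum_{j\ge1}j^{-2}\min\big(1,\ j^2|t-t'|+j^2|z-z'|^2\big)\le C|\xi-\xi'|^{1/2}.
$$

Hence $\mathcal S$ is bounded from $L^2(\mathcal O)$ to the Hölder space $C^{1/4}(\mathcal O)$, and compact from $L^2(\mathcal O)$ to $\mathcal C$.

Apply (15) to the vectors $B_N^*(\mathsf p_\xi-\mathsf p_{\xi'})/|\xi-\xi'|^{1/8}$, with $\xi\ne\xi'$ in a countable dense subset of $\mathcal O$. Their norms are at most $CN^{-1/2}$. The Gaussian field $\mathbb W(B_N^*\mathsf p_\xi)$ has increments of standard deviation at most $CN^{-1/2}|\xi-\xi'|^{1/4}$. By Kolmogorov's criterion, the expected supremum in (15) is also at most $CN^{-1/2}$. Since $\mathcal SB_N\eta$ vanishes at $t=0$, we obtain

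$$
\mathbb P\Big(\|\mathcal SB_N\eta\|_{C^{1/8}(\mathcal O)}>Cu\sqrt{\varepsilon/N}\Big)\le2e^{-u^2},\qquad u>0.\tag{17}
$$

By (8) and (16),

$$
\|V-\mathcal SB_N\eta\|_{\mathcal C}\le\int_0^T\|B_N\iota_t\|_\infty\,dt+C\|B_Nb\|_{L^2(\mathcal O)}\le C\varepsilon.\tag{18}
$$

Finally, $D=e^{\cdot\Delta}D_0+\mathcal S(\overline F^N(X)-\overline F^N(\overline X^N))+V$. Gronwall's lemma in $L^\infty$ gives $\|D\|_{\mathcal C}\le C(\|D_0\|_\infty+\|V\|_{\mathcal C})$. Then (3) follows from (17) and (18) as in Step 6.

**Convergence of $\overline X^N$.** For $w^N:[0,T]\to\mathbb R^n$ and $w\in\mathcal C$, write $w^N\approx w$ if $\sup_{t,i}|w^N_i(t)-w(t,z_i)|\to0$. Every $h\in\mathcal C$ satisfies $((h_t,\phi_i))_i\approx mh$.

If $w^N\approx w$, then $B_Nw^N$ is bounded. Testing against $h\in\mathcal C$ gives Riemann sums, which show that $B_Nw^N\to mw$ weakly in $L^2(\mathcal O)$. Since $\mathcal S$ is compact,

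$$
w^N\approx w\quad\Longrightarrow\quad\mathcal SB_Nw^N\to m\,\mathcal Sw\ \text{ in }\mathcal C.\tag{19}
$$

In particular $\mathcal S\overline F^N(\overline X)\to m\,\mathcal S\overline f(m\overline X)$. Gronwall's lemma in $L^\infty$ then gives $\overline X^N\to\overline X$. ∎

### 4.3 Proof of Theorem 3

We use the following form of the Gärtner–Ellis theorem [6, Corollary 4.6.14]. Let a sequence of random elements $Z$ of a locally convex Hausdorff space be exponentially tight at a speed $\Theta\to\infty$. Suppose that

$$\Lambda(h)=\lim\Theta^{-1}\log\mathbb Ee^{\Theta\langle h,Z\rangle}$$

exists, is finite and is Gateaux differentiable on the dual space. Then the large deviation principle holds, and the rate function is the Legendre transform $\Lambda^*$.

Since $X_0=x_0$, the potential $X$ is a non-anticipating functional of the path of $Y$. It lies in a fixed compact subset of $\mathcal C$, because $F^N(X,Y)$ is bounded and $\mathcal S$ is compact. For laws carried by one compact set, the large deviation principle follows from local estimates [6, Theorem 4.1.11 and Lemma 1.2.18]. It is therefore enough to prove, for every $x\in\mathcal C$, that

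$$
\lim_{\varrho\to0}\ \lim_{(\varepsilon,N)}\ \frac\varepsilon N\log\mathbb P(\|X-x\|_{\mathcal C}<\varrho)=-\mathcal I(x),\tag{20}
$$

where the inner limit stands for both $\liminf$ and $\limsup$.

Fix $x\in\mathcal C$ and put $\zeta_i(t)=(x_t,\phi_i)$. Let $\mathbb P^x$ be the law under which $Y_0$ keeps its distribution and the channels then evolve independently, with intensity matrices $\varepsilon^{-1}q(\zeta_i(t))$.

**Step 1: Independent channels.** Let $Z_t=F^N(x_t,Y_t)$. For $h\in\mathcal C$ and $h_i(t)=(h_t,\phi_i)$,

$$
\frac N\varepsilon\langle h,Z\rangle=\frac1\varepsilon\sum_i\int_0^Th_i(t)f(\zeta_i(t),Y_t(i))\,dt .
$$

By irreducibility, $\mathcal H(\zeta,\alpha)$ is a simple eigenvalue. It has a positive normalized eigenvector, continuous in $(\zeta,\alpha)$. The functions $\zeta_i$ and $h_i$ are bounded and equicontinuous, uniformly in $i$ and $N$.

Given $\varrho>0$, we can therefore cut $[0,T]$ into $k_\varrho$ intervals, independent of $(\varepsilon,N,i)$, with the following property. If $[s,s']$ is one of them and $v$ is the eigenvector at $(\zeta_i(s),h_i(s))$, then

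$$
\Big|\frac{(q(\zeta_i(t))v)(e)}{v(e)}+h_i(t)f(\zeta_i(t),e)-\mathcal H(\zeta_i(t),h_i(t))\Big|\le\varrho,\qquad t\in[s,s'],\ e\in E .
$$

Under $\mathbb P^x$, given the past at time $s$, the variable

$$
\frac{v(Y_{s'}(i))}{v(Y_s(i))}\exp\Big(-\frac1\varepsilon\int_s^{s'}\frac{q(\zeta_i(t))v}{v}(Y_t(i))\,dt\Big)
$$

has mean one. Its prefactor lies in $[1/C,C]$. Conditioning successively on the intervals gives, for every initial state,

$$
\Big|\varepsilon\log\mathbb E^x\Big[e^{\frac1\varepsilon\int_0^Th_if(\zeta_i,Y(i))dt}\,\Big|\,Y_0\Big]-\int_0^T\mathcal H(\zeta_i,h_i)\,dt\Big|\le\varrho T+C\varepsilon k_\varrho .
$$

Average over $i$, let $(\varepsilon,N)\to(0,\infty)$, and then let $\varrho\to0$. By independence,

$$
\frac\varepsilon N\log\mathbb E^xe^{\frac N\varepsilon\langle h,Z\rangle}\longrightarrow\Lambda(h)=\int_{\mathcal O}\mathcal H(mx,mh).
$$

The field $Z$ is uniformly bounded, and $|\partial_\alpha\mathcal H(\zeta,\alpha)|\le\max_e|f(\zeta,e)|$. So both sides are uniformly Lipschitz in $h\in L^2(\mathcal O)$, and the convergence extends to that space. By dominated convergence, $\Lambda$ is Gateaux differentiable.

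The field $Z$ lies in a fixed ball of $L^2(\mathcal O)$, which is weakly compact. By the Gärtner–Ellis theorem, it satisfies the large deviation principle in the weak topology. The conjugate of an integral functional is the integral of the conjugate [20, Theorem 2], so the rate is

$$\Lambda^*(w)=\int_{\mathcal O}\mathcal L(mx,w/m).$$

On the ball, $\mathcal S$ is injective and continuous from the weak topology to $\mathcal C$. By the contraction principle, $X^x=e^{\cdot\Delta}x_0+\mathcal SZ$ satisfies a large deviation principle in $\mathcal C$ under $\mathbb P^x$. Its rate at the point $x$ is $\mathcal I(x)$. Hence (20) holds for $(\mathbb P^x,X^x)$.

**Step 2: From $X^x$ to $X$.** For every path of $Y$, we have $X-X^x=\mathcal S(F^N(X,Y)-F^N(x,Y))$. By (16),

$$\|X_t-X^x_t\|_\infty\le C\int_0^t\|X_s-x_s\|_\infty\,ds .$$

This gives $\|X^x-x\|_{\mathcal C}\le C\|X-x\|_{\mathcal C}$. With Gronwall's lemma it also gives $\|X-x\|_{\mathcal C}\le C\|X^x-x\|_{\mathcal C}$. Hence (20) holds for $(\mathbb P^x,X)$.

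**Step 3: From $\mathbb P^x$ to $\mathbb P$.** Let $\mathcal N$ be the number of jumps of $Y$ on $[0,T]$. Under both laws the total jump rate is at most $CN/\varepsilon$, so $e^{\mathcal N}$ has mean at most $e^{CN/\varepsilon}$.

The likelihood of a path is the product of the rates of its jumps, times the exponential of minus its integrated total rate. The same transitions are allowed under both laws. The rates of these transitions, and their logarithms, are locally Lipschitz. Hence, on $\Omega_\varrho=\{\|X-x\|_{\mathcal C}<\varrho\}$ with $\varrho\le1$,

$$\Big|\log\frac{d\mathbb P}{d\mathbb P^x}\Big|\le C\varrho\Big(\mathcal N+\frac N\varepsilon\Big).$$

For $L>0$, we split according to whether $\mathcal N\le LN/\varepsilon$, and obtain

$$
\mathbb P(\Omega_\varrho)\le e^{C\varrho(1+L)N/\varepsilon}\,\mathbb P^x(\Omega_\varrho)+e^{(C-L)N/\varepsilon}.
$$

The same inequality holds with $\mathbb P$ and $\mathbb P^x$ exchanged. Letting $(\varepsilon,N)\to(0,\infty)$, then $\varrho\to0$, and finally $L\to\infty$ proves (20). ∎

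### 4.4 Proof of Theorem 4

Put $\Theta=N\delta/\varepsilon$. The hypotheses give $\varepsilon\to0$, $\varepsilon/\sqrt\delta\to0$, $\Theta\to\infty$ and $\Theta=o(N/\varepsilon)$.

**Step 1: Laplace transform of the noise.** For $h\in L^2(\mathcal O)$ and $h_i(t)=(h_t,\phi_i)$, set

$$
\mathcal M(h)=\frac\Theta{\sqrt\delta}\langle h,B_N\eta\rangle=\frac{\sqrt\delta}\varepsilon\sum_i\int_0^Th_i(t)\,\eta_{t,i}\,dt .
$$

We claim that

$$
\Theta^{-1}\log\mathbb Ee^{\mathcal M(h)}\longrightarrow\Lambda_0(h)=\frac12\int_{\mathcal O}m^2\sigma^2(m\overline X)\,h^2.\tag{21}
$$

The left side is convex in $h$. By Jensen's inequality, Proposition 2 and (16), it lies between $0$ and $C\|h\|^2_{L^2(\mathcal O)}$. It is therefore uniformly Lipschitz on balls, and it suffices to prove (21) for $h\in\mathcal C$.

We use the representation (11) for $\mathcal M(h)$, and let $\mathcal A$ be the corresponding variable in (12). For a jump of channel $i$ from $e$ to $e'$ at time $s$, the integrand is

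$$
J=\sqrt\delta\int_0^{(T-s)/\varepsilon}h_i(s+\varepsilon r)\Big[\mathsf G\big(r,(\widehat X_s,\phi_i),e'\big)-\mathsf G\big(r,(\widehat X_s,\phi_i),e\big)\Big]dr,
$$

where $\mathsf G$ is built from $\varphi=f$. In particular $|J|\le C\sqrt\delta$.

Now write $\zeta_i(s)=(X_s,\phi_i)$. Since $X$ lies in a fixed compact subset of $\mathcal C$, we have $\|\widehat X_s-X_s\|_\infty\to0$ uniformly. Also $\chi=\int_0^\infty\mathsf G\,dr$. Hence, for $s\le T-\sqrt\varepsilon$,

$$J=\sqrt\delta\,\Big(h_i(s)\big[\chi(\zeta_i(s),e')-\chi(\zeta_i(s),e)\big]+o(1)\Big),$$

where $o(1)$ is uniform in $i$, $s$ and the path. The times $s>T-\sqrt\varepsilon$ contribute $O(\Theta\sqrt\varepsilon)$ to $\mathcal A$. Therefore

$$
\frac{\mathcal A}\Theta=\frac1{2N}\sum_i\int_0^Th_i(s)^2\,\Gamma(\zeta_i(s),Y_s(i))\,ds+o(1).\tag{22}
$$

The function $\Gamma$ is Lipschitz on $\mathcal Z$, and $\overline\Gamma=\sigma^2$. By Proposition 3, Steps 2 to 4 of Section 4.1 apply to $\Gamma-\sigma^2$. So replacing $\Gamma$ by $\sigma^2$ in (22) costs two terms. The first is $O(\varepsilon)$, by (8). The second is sub-Gaussian with variance at most $C\varepsilon/N$, by Proposition 2.

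After this replacement, the sum in (22) differs from $\Lambda_0(h)$ by at most $C\|X-\overline X\|_{\mathcal C}+o(1)$. With Theorem 2, we conclude that for each $\varrho>0$ the event

$$\Omega'=\{|\mathcal A/\Theta-\Lambda_0(h)|>\varrho\}$$

eventually has probability at most $Ce^{-c_\varrho N/\varepsilon}$, with $c_\varrho>0$.

Since $\mathcal A\ge0$ and $\mathbb Ee^{2\mathcal M(h)}\le e^{C\Theta}$, Cauchy–Schwarz gives

$$
\mathbb E\big[e^{\mathcal M(h)-\mathcal A}1_{\Omega'}\big]\le\mathbb E\big[e^{\mathcal M(h)}1_{\Omega'}\big]\le Ce^{C\Theta-c_\varrho N/(2\varepsilon)}\longrightarrow0 .
$$

Together with (12), this yields

$$
(1-o(1))\,e^{\Theta(\Lambda_0(h)-\varrho)}\le\mathbb Ee^{\mathcal M(h)}\le e^{\Theta(\Lambda_0(h)+\varrho)}+o(1),
$$

and (21) follows.

**Step 2: The linear problem.** Let $Z=\mathcal SB_N\eta/\sqrt\delta$. By (17), $\mathbb P(\|Z\|_{C^{1/8}}>L)\le2e^{-cL^2\Theta}$. So $Z$ is exponentially tight in $\mathcal C$ at speed $\Theta$.

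Let $\mathcal Uw=\mathcal S(m\sigma(m\overline X)w)$. By (21), the limiting logarithmic Laplace transform of $Z$ at $\mu\in\mathcal C^*$ is $\frac12\|\mathcal U^*\mu\|^2_{L^2(\mathcal O)}$. This is the conjugate of the convex, lower semicontinuous function

$$\mathcal J_0(v)=\inf\{\tfrac12\|w\|^2_{L^2(\mathcal O)}:\mathcal Uw=v\}.$$

By the Gärtner–Ellis theorem, $Z$ satisfies the large deviation principle in $\mathcal C$ with good rate function $\mathcal J_0$.

**Step 3: Linearization.** Modify $\overline f$ outside a neighborhood of $\mathcal Z$ so that it is $C^1$ with compact support. For $d\in\mathcal C$, put

$$
w^N_i[d](t)=\delta^{-1/2}\Big[\overline f\big((\overline X^N_t+\sqrt\delta\,d_t,\phi_i)\big)-\overline f\big((\overline X^N_t,\phi_i)\big)\Big].
$$

For $v\in\mathcal C$, let $\Phi_{N,\delta}(v)$ and $\Phi(v)$ be the respective solutions $d$ of

$$d=v+\mathcal SB_Nw^N[d],\qquad d=v+m^2\mathcal S\big(\overline f'(m\overline X)\,d\big).$$

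By (16) and Gronwall's lemma, these maps are well defined and uniformly Lipschitz on $\mathcal C$.

For fixed $d$ we have $w^N[d]\approx m\overline f'(m\overline X)d$, because $\overline X^N\to\overline X$ and $\delta\to0$. Applying (19) with $d=\Phi(v)$ gives $\Phi(v)=\Phi_{N,\delta}(v+o(1))$. Hence $\Phi_{N,\delta}\to\Phi$ pointwise, and therefore uniformly on compact sets.

We have $D/\sqrt\delta=\Phi_{N,\delta}(V/\sqrt\delta)$. By (18), $\|V/\sqrt\delta-Z\|_{\mathcal C}\le C\varepsilon/\sqrt\delta\to0$. Since $Z$ is exponentially tight, $D/\sqrt\delta$ and $\Phi(Z)$ are exponentially equivalent. They therefore satisfy the same large deviation principle [6, Theorem 4.2.13]. As $\mathcal D=\Phi\circ\mathcal U$, the contraction principle identifies the rate function as $\mathcal J$.

By homogeneity, the infimum of $\mathcal J$ equals $1/(2\Sigma_p^2)$ both on the closed set $\{\sup_t\|d_t\|_p\ge1\}$ and on the open set $\{\sup_t\|d_t\|_p>1\}$. This proves (4). ∎
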